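# APPROXIMATE SOLUTION OF STAIRCASE LINEAR PROGRAMS IN ALMOST LINEAR TIME AND STORAGE POLYLOGARITHMIC IN THE NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic method is given for staircase linear programs with many stages, whose working storage can be exponentially smaller than one solution vector. Let the program have $N$ stages, each with $\tau$ variables and $\tau$ inequalities. Let the variables and the read-only integer data be bounded by $U$, and put $L=\lceil\log_2(N\tau U/\varepsilon)\rceil$. For every $0<\delta\le1$ the method prints a point which is feasible and optimal to within $\varepsilon$, or detects infeasibility, in time $N^{1+\delta}(\tau L)^{O(1/\delta)}$ with $(\tau L)^{O(1/\delta)}$ bits of storage. It is a nested relaxation of a combined primal and dual system, in which the equation of zero duality gap tells which single subproblem has to be solved at each step. A variant for wide stages takes polynomial time and $O(N^\delta\tau L)$ bits for each fixed $\delta$. Both storage bounds extend, in polynomial time, to bounded linear programs supplied with a tree decomposition. The problem is shown to be P-hard for constant $\tau$ when $L$ may be proportional to $N$.

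## 1. INTRODUCTION

Tanabe [22] identified the quantity of data carried through the iterations as a main obstacle in large scale linear programming. He observed that even the decomposition principle meets this obstacle on very large problems. He proposed to keep only the original data and a few vectors, and to relax the primal and dual inequalities together on the manifold where the two objective values agree. The question behind his proposal is how little storage an efficient method needs.

The classical setting for this question is the staircase program, which describes planning or control over many periods. Decomposition methods [2, 4, 11] treat the periods separately, but keep proposals or cuts for each of them. The interior point method of Dong, Lee and Ye [7] takes nearly linear time on programs of small treewidth, and keeps a whole iterate and a factorization. Among methods designed to save storage, that of Liu, Song, Zhang, Zhang and Zhou [16] uses $\tilde O(n^2)$ space for a general program in $n$ variables, and has a version for small treewidth. That of Liu, Nguyen and Yang [17] uses a constant number of vectors. These methods also keep a whole iterate.

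Storage below the length of one vector is known for other problems, such as linear equations of fixed treewidth [1] and reverse differentiation of a long computation [9]. For staircase programs there are two evident ways to try for it. Dynamic programming on a grid takes time exponential in $\tau L$. Repeated bisection of the horizon, with a cutting plane method at every level, takes time $N^{O(\log(\tau L))}$. We know of no earlier method with time polynomial in $N,\tau,L$ and storage sublinear in $N$.

With the notation of the abstract, we prove the following.

1. Time $N^{1+\delta}(\tau L)^{O(1/\delta)}$ and storage $(\tau L)^{O(1/\delta)}$ are attainable together (Theorem 3.5). For fixed $\delta$, with $\tau$ and $\log(U/\varepsilon)$ polylogarithmic in $N$, the storage is polylogarithmic in $N$.
2. For fixed $\delta$, polynomial time and storage $O(N^\delta\tau L)$ are attainable together (Theorem 4.3).
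3. The dependence of the storage on $L$ cannot be made polylogarithmic, unless all of P can be solved in polynomial time and polylogarithmic storage (Theorem 4.4).
4. The storage bounds carry over, in polynomial time, to programs supplied with a tree decomposition (Theorem 5.1). For a planar program of size $s$ with such a decomposition, $O(s^{1/2+\delta}L)$ bits suffice.

The solutions are approximate, the variables are assumed bounded, and we make no attempt to optimize the exponents.

The method cuts the horizon into $k$ pieces and solves each piece afresh whenever it is needed. To obtain almost linear time, the average number of times a piece is solved must not grow with $k$. Here Tanabe's formulation is decisive. The duality gap is a sum of one term for each piece. Where the gap vanishes, some term is nonpositive, and solving that piece alone is certain to give a violated or active inequality.

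A nearly linear number of calls for decomposable functions was first obtained, by a different method, by Dong, Jiang, Lee, Padmanabhan and Ye [6]. Our argument is deterministic, works with rounded answers, and loses only an additive number of digits at each level. The inequalities we use are those of Fitzpatrick [8], the cutting plane rule is the method of inscribed ellipsoids [23], and the solution is recovered from a certificate as in [18]. Recursive cutting planes were used to save storage in a different setting in [3].

We use the following notation and conventions.

- $\|\cdot\|$, $\langle\cdot,\cdot\rangle$: the Euclidean norm and inner product.
- $r_+=\max(r,0)$ and $r_-=\min(r,0)$.
- *Time*: bit operations on a machine with random access.
- *Storage*: bits of working memory. The input is read-only and the output is write-only.

## 2. FORMULATION OF THE PROBLEM

With $x_0=0$ and $x_1,\dots,x_N\in R^\tau$, we consider the problem

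$$
\text{minimize }\sum_{t=1}^N\langle c_t,x_t\rangle\quad\text{subject to}\quad A_tx_{t-1}+B_tx_t\ge b_t,\quad \|x_t\|_\infty\le U\quad(1\le t\le N).\tag{1}
$$

The matrices are $\tau\times\tau$, and all entries are integers of absolute value at most the integer $U\ge2$. Smaller stages are padded with zeros. Let $\varepsilon\le1/2$ be a power of two, $n=N\tau$, and $L=\lceil\log_2(nU/\varepsilon)\rceil$.

An *$\varepsilon$-solution* is a point which violates no inequality by more than $\varepsilon$ and whose objective value is at most $\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}=+\infty$ if (1) is infeasible. To *solve* (1) is to print an $\varepsilon$-solution or to report correctly that (1) is infeasible.

Fix integers $k\ge2$ and $D\ge1$ such that $T=k^D>N$ and $\log T=O(L)$. Write the $3\tau$ inequalities of stage $t$, including the bounds on $x_t$, as $\phi_{th}(x_{t-1},x_t)\ge0$. Put

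$$
\kappa=2nU^2/\varepsilon,\qquad M=32\kappa nU^2/\varepsilon^2,
$$

$$
f_t(x_{t-1},x_t)=\tfrac12\|x_{t-1}\|^2+\tfrac12\|x_t\|^2+\kappa\langle c_t,x_t\rangle+\frac M2\sum_h(\phi_{th})_-^2 .\tag{2}
$$

For $N<t\le T$ only the first two terms are present. With $x_0=x_T=0$ we have

$$
f(x)\equiv\sum_{t=1}^Tf_t=\|x\|^2+\kappa\langle c,x\rangle+\frac M2V(x),
$$

where $V$ is the sum of squared violations, as in [22]. Let $\hat x$ minimize $f$.

**LEMMA 2.1:** If (1) is feasible and $\|x-\hat x\|_\infty\le\varepsilon/(4nU)$, then $(x_1,\dots,x_N)$ is an $\varepsilon$-solution.

Proof) Let $\bar x$ be optimal for (1), extended by zeros, and let $v$ be the largest violation at $\hat x$. From $f(\hat x)\le f(\bar x)$,

$$
\kappa\langle c,\hat x\rangle+\tfrac M2v^2\le nU^2+\kappa\langle c,\bar x\rangle .
$$

Thus $\langle c,\hat x\rangle\le\mathrm{opt}+\varepsilon/2$. Since $|\langle c,\bar x\rangle|\le nU^2$ and $|\langle c,\hat x\rangle|\le nU(U+v)$, we also get $16v^2/\varepsilon^2\le3+v$. If $v\ge\varepsilon/2$, the left side is at least $8v/\varepsilon$ and the right side at most $7v/\varepsilon$. Hence $v<\varepsilon/2$. Passing from $\hat x$ to $x$ changes the objective and each constraint by at most $\varepsilon/2$. ∎

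Put $\Lambda=10\tau^2U^2M$. Each $f_t$ is 1-strongly convex, $\nabla f_t$ is $\Lambda$-Lipschitz, and $\|\nabla f_t(0)\|\le\Lambda$. Let $\Gamma$ be the least power of two with $\Gamma\ge6T\Lambda^2$. Then $\log\Gamma=O(L)$, and $\Gamma$ exceeds both $4nU/\varepsilon$ and $16k\tau$.

For an interval $I=(s,t]$ of stages let $f_I=\sum_{r\in I}f_r$. Given the end values $z=(x_s,x_t)$, let $F_I(z)$ be the minimum of $f_I$ over the inner variables, and let $\xi_I(z)$ be the minimizer.

**LEMMA 2.2:** $F_I$ is 1-strongly convex and differentiable. The maps $\xi_I$ and $\nabla F_I$ are $\Gamma$-Lipschitz and have norm at most $\Gamma$ at $z=0$.

Proof) The function $f_I$ is 1-strongly convex, and partial minimization preserves this property. Separating the even and odd stages shows that $\nabla f_I$ is $2\Lambda$-Lipschitz. Also $\|\nabla f_I(0)\|\le T\Lambda$. By strong convexity,

$$
\|\xi_I(z)-\xi_I(z')\|\le\|\nabla_\xi f_I(z,\xi_I(z'))\|\le2\Lambda\|z-z'\|,\qquad\|\xi_I(0)\|\le T\Lambda .
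$$

The remaining assertions follow from $\nabla F_I(z)=\nabla_zf_I(z,\xi_I(z))$. ∎

Now divide $I$ into $k$ equal consecutive pieces $I_1,\dots,I_k$. With $(u_0,u_k)=z$ fixed, the *master problem* is to minimize

$$
G(u)=\sum_{i=1}^kF_{I_i}(u_{i-1},u_i),\qquad u=(u_1,\dots,u_{k-1}).\tag{3}
$$

Its minimizer $u^*$ is a subvector of $\xi_I(z)$, and

$$
\nabla F_I(z)=\big(\nabla_1F_{I_1}(u_0,u_1^*),\ \nabla_2F_{I_k}(u^*_{k-1},u_k)\big),\tag{4}
$$

where $\nabla_1,\nabla_2$ refer to the left and right end. Thus a gradient for $I$ can be obtained from gradients for its pieces.

## 3. NESTED RELAXATION OF THE PRIMAL AND DUAL SYSTEM

We first treat one master problem. Introduce prices $p=(p_1,\dots,p_{k-1})$, $p_i\in R^\tau$, and put

$$
y_i(u)=(u_{i-1},u_i),\qquad q_i(p)=(-p_{i-1},p_i),
$$

where components with index $0$ or $k$ are deleted. Let $g_i(y)$ be the gradient of $F_{I_i}$ with respect to the undeleted components, the others being fixed by $z$. For all $u$ and $p$,

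$$
\sum_{i=1}^k\langle y_i(u),q_i(p)\rangle=0.\tag{5}
$$

The condition $\nabla G(u^*)=0$ says that there is a $p^*$ with $g_i(y_i(u^*))=q_i(p^*)$ for every $i$.

Suppose that we know numbers $R\ge1$, $W\ge2R$ and $0<\eta\le1$, all powers of two, with $\|u^*\|_\infty,\|p^*\|_\infty\le R$. Suppose also that a subroutine, given $i$ and $y$ with $\|y\|_\infty\le2R$, returns a vector $\tilde g$ such that

$$
\|\tilde g-g_i(y)\|\le\eta,\qquad\|\tilde g\|_\infty\le W.\tag{6}
$$

Let $J_i$ be the set of calls made for piece $i$. A call $j\in J_i$, with argument $y^j$ and answer $g^j$, defines the affine function

$$
\ell_j(u,p)=\langle g^j,y_i(u)\rangle+\langle y^j,q_i(p)\rangle-\langle g^j,y^j\rangle .
$$

It satisfies the identity

$$
\langle y_i(u),q_i(p)\rangle-\ell_j(u,p)=\langle y_i(u)-y^j,\ q_i(p)-g^j\rangle .\tag{7}
$$

We relax the system

$$
\sigma_i\ge\ell_j(u,p)\quad(j\in J_i,\ 1\le i\le k),\qquad\sum_{i=1}^k\sigma_i=0.\tag{8}
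$$

The variable $\sigma_i$ stands for the sum of the primal and dual values of piece $i$, which at the optimum is $\langle y_i(u^*),q_i(p^*)\rangle$. The equation in (8) is therefore the equation of zero duality gap.

We use this equation to eliminate $\sigma_k$, so that $w=(u,p,\sigma)$ ranges over a space of dimension $d=(k-1)(2\tau+1)$. Let $K$ be the polytope defined by (8), for the calls made so far, and by

$$
\|u\|_\infty,\|p\|_\infty\le2R,\qquad|\sigma_i|\le13\tau W^2\quad(i<k).
$$

Let $\omega(K)$ be the largest volume of an ellipsoid in $K$. Let $r$ be the largest power of two not exceeding $\eta^2/(5k^2\tau W)$.

We use two known facts. Rational linear programs can be solved exactly in polynomial time. For a rational polytope $K$ with interior, an inscribed ellipsoid of volume at least $0.99\,\omega(K)$ can be computed in polynomial time [10, 14].

**RELAXATION ALGORITHM:**

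1. Call the subroutine once for each piece, with $y=0$.
2. Test by linear programming whether $K$ contains a cube $w_0+[-r,r]^d$. If it does not, go to 5.
3. Compute an ellipsoid $E\subset K$ with centre $e$ and volume at least $0.99\,\omega(K)$. Put $\theta=1/(100d)$. Round $(1-\theta)e+\theta w_0$ to a point $w=(u,p,\sigma)$ of the dyadic grid with spacing in $(\theta r/2,\theta r]$.
4. Choose $i$ with $\sigma_i\le\langle y_i(u),q_i(p)\rangle$. Call the subroutine for piece $i$ at $y_i(u)$, add the resulting inequality to (8), and go to 2.
5. Find by linear programming weights $\alpha_j\ge0$, with $\sum_{j\in J_i}\alpha_j=1$ for every $i$, such that

$$
\sum_j\alpha_j\ell_j(u,p)\ge-\eta^2\quad\text{whenever }\|u\|_\infty,\|p\|_\infty\le R.\tag{9}
$$

6. For $1\le i<k$ return as $\tilde u_i$ the $u_i$-component of $\sum_{j\in J_i}\alpha_jy^j$.

The choice in step 4 is always possible, by (5) and the equation in (8).

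**THEOREM 3.1:** The algorithm returns $\tilde u$ with $\|\tilde u-u^*\|\le k\eta$. With $\beta=\log_2(k\tau W/\eta)$, it makes $O(k\tau\beta)$ calls, at arguments whose entries have $O(\beta)$ bits. Its remaining time and storage are polynomial in $k$, $\tau$, $\beta$ and the length of the answers.

Two lemmas are needed. The first is a weak form of an inequality of Tarasov, Khachiyan and Erlikh [13, 23], whose proof we include.

**LEMMA 3.2:** Let $E_1\subset K$ be an ellipsoid of volume at least $0.98\,\omega(K)$. If its centre is not interior to the closed half-space $H$, then $\omega(K\cap H)\le0.92\,\omega(K)$.

Proof) Let $E_2\subset K\cap H$ be an ellipsoid of positive volume. Choose affine coordinates in which

$$
E_1=-a+\Theta^{-1}B,\qquad E_2=a+\Theta B,
$$

where $B$ is the unit ball and $\Theta$ is positive diagonal. Give $B$ volume one, so that $\mathrm{vol}\,E_1\cdot\mathrm{vol}\,E_2=1$. The support function $h$ of $K$ satisfies

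$$
h(v)+\langle a,v\rangle\ge\|\Theta^{-1}v\|,\qquad h(v)-\langle a,v\rangle\ge\|\Theta v\|.
$$

Adding gives $h(v)\ge\|\tfrac12(\Theta+\Theta^{-1})v\|$. Multiplying gives $h(v)^2\ge\|v\|^2+\langle a,v\rangle^2$. If $\vartheta$ is the least diagonal entry of $\Theta$, these inequalities show that

$$
\omega(K)\ge\tfrac12(\vartheta+\vartheta^{-1}),\qquad\omega(K)^2\ge1+\|a\|^2 .
$$

Since $-a$ is not interior to $E_2$, we have $2\|a\|\ge\vartheta$. The first bound when $\vartheta\le2/3$, and the second otherwise, give $\omega(K)^2\ge10/9$. Therefore

$$
\mathrm{vol}\,E_2\le0.9\,\omega(K)^2/\mathrm{vol}\,E_1\le0.92\,\omega(K).\qquad∎
$$

**LEMMA 3.3:** If $K$ contains no cube of half-side $r$, then weights satisfying (9) exist.

Proof) By the minimax theorem it suffices to show that the numbers $m_i=\max_{j\in J_i}\ell_j(u,p)$ have sum at least $-\eta^2$ whenever $\|u\|_\infty,\|p\|_\infty\le R$.

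Suppose that the sum is smaller, and put $\sigma_i=m_i-k^{-1}\sum_hm_h$. Then $\sum\sigma_i=0$, and every inequality in (8) has slack at least $\eta^2/k$. Since $|m_i|\le6\tau W^2$, we have $|\sigma_i|\le12\tau W^2$.

Change each of the $d$ coordinates by at most $r$. Each slack changes by at most $(k+4\tau W)r\le\eta^2/k$, and the bounds defining $K$ remain satisfied. Thus $K$ contains a cube of half-side $r$, a contradiction. ∎

Proof of Theorem 3.1) In step 3 the ellipsoid $w+(1-\theta)(E-e)$ lies in

$$
(1-\theta)E+\theta(w_0+[-r,r]^d)\subset K.
$$

Its volume is at least $0.99^2\omega(K)$, and its centre is $w$. By (7), the call $j$ of step 4 gives

$$
\ell_j(u,p)=\langle y_i(u),q_i(p)\rangle\ge\sigma_i .
$$

So the new inequality is violated or active at $w$, and Lemma 3.2 applies.

Initially $K$ lies in a ball of radius $13\tau W^2\sqrt d$. Whenever step 3 is reached, it contains a ball of radius $r$. Hence there are $O(d\beta)$ iterations. The grid in step 3 is fixed, which gives the assertions on the lengths of numbers and on the cost.

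For $j\in J_i$ put $\rho_j=\|y_i(u^*)-y^j\|$. Strong convexity and (6) give

$$
\langle y_i(u^*)-y^j,\ q_i(p^*)-g^j\rangle\ge\rho_j^2-\eta\rho_j\ge\tfrac12(\rho_j^2-\eta^2).
$$

Evaluate (7) at $(u^*,p^*)$ and sum with the weights $\alpha_j$. By (5) and (9) the sum of the left sides is at most $\eta^2$. Hence $\sum_j\alpha_j\rho_j^2\le(k+2)\eta^2$. By convexity of the squared norm,

$$
\|\tilde u-u^*\|^2\le(k+2)\eta^2\le k^2\eta^2.\qquad∎
$$

The error of the result is proportional to the error of the answers. This allows us to nest the algorithm to a great depth. In the following procedures $a$ is a positive integer, $|I|$ is a power of $k$, and $\|z\|\le\Gamma^a$.

**NESTED ALGORITHM:**

- MASTER$(I,z,a)$. Run the Relaxation Algorithm with $R=\Gamma^{a+3}$, $W=\Gamma^{a+6}$ and $\eta=\Gamma^{-a-4}$. Answer its calls by GRAD$(I_i,\cdot,a+4)$. Round the result to multiples of $\Gamma^{-a-4}$.
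- GRAD$(I,z,a)$. If $I$ is the single stage $t$, return $\nabla f_t(z)$. Otherwise compute $\tilde u=$ MASTER$(I,z,a)$, and evaluate (4) at $\tilde u$ by two calls of GRAD with parameter $a+4$.
- PRINT$(I,z)$. If $I$ is a single stage $t$, print the right end value of $z$ when $t\le N$. Otherwise compute $\tilde u=$ MASTER$(I,z,2D)$, and call PRINT$(I_i,(\tilde u_{i-1},\tilde u_i))$ for $i=1,\dots,k$, where $(\tilde u_0,\tilde u_k)=z$.

Each procedure releases its storage on return. The computation starts with PRINT$((0,T],0)$.

**LEMMA 3.4:** MASTER returns $u^*$ with error at most $\Gamma^{-a-2}$. GRAD returns $\nabla F_I(z)$ with error at most $\Gamma^{-a}$. Every printed stage vector is within $\Gamma^{-2}$ of the corresponding vector of $\hat x$.

Proof) We use induction on $|I|$. Lemma 2.2 gives $\|u^*\|\le2\Gamma^{a+1}$, and then $\|p_i^*\|\le4\Gamma^{a+2}$. So $R$ is a valid bound. The arguments passed to GRAD have norm at most $2R\sqrt{2\tau}\le\Gamma^{a+4}$. By induction and Lemma 2.2, the answers satisfy (6).

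By Theorem 3.1 the error of MASTER, including the rounding, is at most

$$
(k+\sqrt{k\tau})\Gamma^{-a-4}\le\Gamma^{-a-2}.
$$

The error of GRAD is then at most $2(\Gamma\cdot\Gamma^{-a-2}+\Gamma^{-a-4})\le\Gamma^{-a}$.

Let $e_j$ be the largest distance between an end value passed to PRINT at depth $j$ and the corresponding vector of $\hat x$. Inside any interval, $\hat x$ is the image under $\xi_I$ of its own end values. Therefore

$$
e_0=0,\qquad e_{j+1}\le2\Gamma e_j+\Gamma^{-2D-2},
$$

and so $e_j\le\Gamma^{2j-2D-2}$. Since $\|\hat x\|\le\Gamma$, this also verifies inductively the requirement $\|z\|\le\Gamma^{2D}$ in the calls made by PRINT. ∎

We can now state the main result.

**THEOREM 3.5:** For every $0<\delta\le1$, problem (1) can be solved deterministically in time $N^{1+\delta}(\tau L)^{O(1/\delta)}$ with storage $(\tau L)^{O(1/\delta)}$. The constants in the exponents are absolute.

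Proof) Run the Nested Algorithm once without printing, and check each stage as its vectors appear. If some violation exceeds $\varepsilon$, report infeasibility. Otherwise run it again and print. Lemmas 2.1 and 3.4 show that this solves (1).

Take $D$ least with $k^D>N$, and restrict $k$ to be at most $N+1$. Then $T\le kN$ and $D=O(L)$. The parameter $a$ never exceeds $6D$. Every end value is inherited from the calling procedure or newly rounded. Every answer of GRAD consists of components of some $\nabla f_t$ at such values. Hence the entries of all arguments and answers have $O(DL)=O(L^2)$ bits.

By Theorem 3.1, one call of MASTER or GRAD makes at most

$$
Q=Ck\tau L^2
$$

calls at the next level, with an absolute constant $C\ge1$. Its own time and storage are $(k\tau L)^{O(1)}$. At depth $j$, PRINT treats $k^j$ intervals, each at cost $Q^{D-j}(k\tau L)^{O(1)}$. The total time is therefore $Q^D(k\tau L)^{O(1)}$. Only $O(D)$ procedures are active at once, so the storage is $(k\tau L)^{O(1)}$.

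Choose

$$
k=\min\{N+1,\ \lceil(C\tau L^2)^{1/\delta}\rceil\}.
$$

If $k=N+1$, then $D=1$ and the time is $(k\tau L)^{O(1)}$. Otherwise $Q\le k^{1+\delta}$, and $Q^D\le(kN)^{1+\delta}$. In both cases $k=(\tau L)^{O(1/\delta)}$. ∎

In particular, when $\tau L=N^{o(1)}$, letting $\delta$ tend slowly to zero gives time $N^{1+o(1)}$ and storage $N^{o(1)}$.

## 4. CONSIDERATIONS FOR IMPLEMENTATION

### A. WIDE STAGES

Theorem 3.5 is of no use when $\tau$ is comparable to $N$, as for a program on a square grid, because the stored inequalities take too much room. In this case we solve the master problem by Newton's method and recompute each entry of the Hessian whenever it is read.

Fix $0<\delta\le1$, and put

$$
D=\lceil1/\delta\rceil,\qquad k=\lceil(N+1)^{1/D}\rceil .
$$

Constant factors in this subsection may depend on $\delta$. Recursion of constant depth was used in the same way for planar reachability in [12]. The smoothing of subproblems by a logarithmic barrier follows [24]. The next lemma is a standard use of modular arithmetic; see [17] for faster randomized methods.

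**LEMMA 4.1:** Let a deterministic subroutine supply the entries of a nonsingular $d\times d$ integer matrix $H$ and an integer vector $g$. Suppose that the entries of $H$, $g$ and $H^{-1}g$ are at most $2^\beta$ in absolute value, where $\beta\ge\log_2(2d)$. Then $H^{-1}g$ can be computed with error $2^{-\beta}$ in each entry, using $(d\beta)^{O(1)}$ time and calls and $O(d\beta)$ storage.

Proof) Modulo a prime greater than $d$, the traces of $H,H^2,\dots,H^d$ can be computed by applying $H$ repeatedly to one unit vector at a time. Newton's identities then give the determinant. This stores $O(d)$ residues.

The integer determinant has $O(d\beta)$ bits. It is accumulated by the Chinese remainder theorem, one prime at a time, from primes of $O(\log(d\beta))=O(\beta)$ bits. Apply Cramer's rule to one component at a time, and keep only the rounded quotient. ∎

For $\mu>0$ replace $\psi_0(r)=\frac M2r_-^2$ in (2) by

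$$
\psi_\mu(r)=\min_{s>0}\Big\{\frac M2(s-r)^2-\mu\ln s\Big\}.
$$

The minimum is attained at $s(\mu,r)=\frac12\big(r+\sqrt{r^2+4\mu/M}\big)$. A superscript $\mu$ marks the resulting functions.

A convex function $\Phi$ is *self-concordant* if $|D^3\Phi[h,h,h]|\le2(D^2\Phi[h,h])^{3/2}$ and it tends to infinity at the boundary of its open domain. We use the following facts from [19, §5.1], for strongly convex $\Phi$.

- A convex quadratic minus a sum of logarithms of coordinates is self-concordant. The property is preserved by fixing variables and by minimizing over variables.
- Put $\lambda^2=\langle\nabla\Phi,(\nabla^2\Phi)^{-1}\nabla\Phi\rangle$. The damped Newton step

$$
u^+=u-(1+\lambda)^{-1}(\nabla^2\Phi)^{-1}\nabla\Phi\tag{10}
$$

decreases $\Phi$ by at least $\lambda-\ln(1+\lambda)$.
- If $\lambda\le1/2$, then $\Phi(u)-\min\Phi\le\lambda^2$.

Write $\gamma=\Phi(u)-\min\Phi$. The last two facts show that (10) decreases $\gamma$ by at least $\min(1,\gamma)/12$.

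**LEMMA 4.2:**

(i) The convexity and Lipschitz assertions of Lemma 2.2 hold for $F_I^\mu$ and $\xi_I^\mu$. Moreover $\|\xi_I^\mu-\xi_I\|$ and $\|\nabla F_I^\mu-\nabla F_I\|$ are at most $\Gamma\sqrt\mu$ everywhere.

(ii) $G^\mu/\mu$ is self-concordant, and the eigenvalues of $\nabla^2G^\mu$ lie in $[1,2\Gamma]$.

(iii) If $\|z\|,\|u\|,\mu,1/\mu\le\Gamma^b$ with $b\ge1$, then $|G^\mu(u)-G(u)|=O(\mu nbL)$.

Proof) We have $\psi_\mu'=M(r-s)$. Hence $0\le\psi_\mu''\le M$ and $|\psi_\mu'-\psi_0'|\le\sqrt{M\mu}$. It follows that $\|\nabla f_t^\mu-\nabla f_t\|\le\Lambda\sqrt\mu$, and the proof of Lemma 2.2 gives (i).

Retain the variables $s$ in the definition of $\psi_\mu$. Then $G^\mu/\mu$ is a partial minimum of a convex quadratic minus logarithms. Together with (i), this gives (ii).

Finally,

$$
\psi_\mu(r)-\psi_0(r)=-\int_0^\mu\ln s(\nu,r)\,d\nu,\qquad\frac{\nu}{M(|r|+\sqrt\nu)}\le s(\nu,r)\le|r|+\sqrt\nu .
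$$

So the difference is $O(\mu bL)$ when $|r|\le\Gamma^{O(b)}$. The values $G^\mu(u)$ and $G(u)$ are minima of $f_I^\mu$ and $f_I$ over the same affine set. By (i), both minimizers have norm $\Gamma^{O(b)}$. Comparing the two functions at these points, in at most $3n$ terms, proves (iii). ∎

In the next algorithm $\|z\|\le\Gamma^a$, and $\mu$ is a power of two in $[\Gamma^{-a},\Gamma^a]$.

**NEWTON ALGORITHM:** Start with $u=0$. For $\nu=\Gamma^{2a+4},\ \Gamma^{2a+4}/2,\ \dots,\ \mu$, perform $\lceil C_0naL\rceil$ steps (10) on $\Phi=G^\nu/\nu$. Compute each new point with error at most $\Gamma^{-C_1a}$. Here $C_0$ and $C_1$ are sufficiently large constants.

**THEOREM 4.3:** For each fixed $0<\delta\le1$, problem (1) can be solved deterministically in time $(N\tau L)^{O(1/\delta)}$ with storage $O(N^\delta\tau L)$.

Proof) We first show that the Newton Algorithm finds the minimizer of $G^\mu$ with error at most $\Gamma^{-a-2}$. Put $\zeta=\Gamma^{-3a-5}$. We claim that every phase begins with $\gamma=O(naL)$ and ends with $\gamma\le\zeta$.

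For the first phase,

$$
G(0)-\min G\le\Gamma\|u^*\|^2\le\Gamma^{2a+4},
$$

and Lemma 4.2(iii) gives the initial bound. If the phase for $\nu$ ends with $\gamma\le\zeta$, then $u$ is within $\sqrt{2\nu}$ of the minimizer of $G^\nu$. Thus $u$ and the minimizers of $G^\nu$ and $G^{\nu/2}$ have norm $\Gamma^{O(a)}$. Comparing both functions with $G$ at these points gives the initial bound for the next phase.

On the set where $\gamma=O(naL)$, and within distance one of it, $\|u\|$ and $\|\nabla\Phi\|$ are $\Gamma^{O(a)}$. For large $C_1$ a computed step therefore replaces $\gamma$ by at most

$$
\gamma-\min(1,\gamma)/12+\zeta/24 .
$$

This is a decrease of at least $\min(1,\gamma)/24$ while $\gamma\ge\zeta$, and it preserves the condition $\gamma\le\zeta$. So $O(naL)$ steps suffice, which proves the claim. The final error is at most $\sqrt{2\mu\zeta}\le\Gamma^{-a-2}$.

Next we implement a step. We use the eigenvalue bounds of Lemma 4.2(ii) and the inequality $|\sqrt\alpha-\sqrt{\alpha'}|\le|\alpha-\alpha'|^{1/2}$. They show that it suffices to know the entries of $\nabla G^\nu$ and $\nabla^2G^\nu$ with error $\Gamma^{-C_2a}$, for a constant $C_2$, and to solve the resulting linear system to that accuracy.

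By self-concordance, $\nabla^2G^\nu$ has Lipschitz constant at most $2(2\Gamma)^{3/2}\nu^{-1/2}$. Its entries can thus be obtained as difference quotients, with increment $\Gamma^{-C_3a}$, of gradient entries known with error $\Gamma^{-C_4a}$. Each gradient entry requires the gradients of two functions $F^\nu_{I_i}$. We clear the dyadic denominators and solve the system by Lemma 4.1, recomputing every matrix entry on demand.

The required gradients are computed recursively, with parameter $C_4a$. We take $C_4$ large enough that the arguments and $\nu$ lie in the permitted ranges. The recursive procedure runs the Newton Algorithm and then evaluates (4), with the same error estimate as in Lemma 3.4. For a single stage it evaluates the explicit formula for $\nabla f_t^\nu$.

In PRINT, replace MASTER by the Newton Algorithm with $a=4D+8$ and $\mu=\Gamma^{-a}$. By Lemma 4.2(i) the result is within $\Gamma^{-2D-2}$ of the unsmoothed $u^*$. The error analysis of PRINT and the test for infeasibility are therefore unchanged.

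Since $D$ is fixed, every parameter $a$ is bounded by a constant, and all stored coordinates have $O(L)$ bits. Each level takes $O(k\tau L)$ storage, and $(nL)^{O(1)}$ time and calls to the next level. Finally $k=O(N^\delta)$. ∎

### B. THE NUMBER OF DIGITS

One may ask whether the storage could also be polylogarithmic in $L$. The following theorem shows that this is unlikely. It sharpens the P-hardness of linear programming [5] by means of the stack encoding of [21].

**THEOREM 4.4:** Finding an $\varepsilon$-solution of a feasible problem (1) with $\tau=12$ and $L=O(N)$ is P-hard under logarithmic space reductions. Hence a polynomial time method with storage polylogarithmic in $N$ and $L$, for this $\tau$, would solve every problem in P in polynomial time and polylogarithmic storage.

Proof) We reduce from the evaluation of a circuit whose gates are constants or NOR gates, which is P-complete. Use six registers $S,S',X,Y,g,g'$, initially zero.

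The register $S$ holds $\sum_{i\ge1}v_i3^{-i}$, where $v_i$ is the value of the $i$-th most recently evaluated gate. To read $v_i$, put $S'\leftarrow S$ and repeat $i$ times the two instructions

$$
(X,Y)\leftarrow\big((6S'-1)_+,(6S'-2)_+\big),\qquad(g,S')\leftarrow(X-Y,\ 3S'-X+Y).
$$

If the leading digit is $0$ then $6S'<1$, and if it is $1$ then $6S'\ge2$. So each repetition moves the leading digit into $g$.

A NOR gate is evaluated by two such readings, with $g'\leftarrow g$ between them, followed by $g\leftarrow(1-g-g')_+$. A constant is assigned directly. The value is recorded by $S\leftarrow(S+g)/3$.

All registers stay in $[0,2]$. The computation thus has the form

$$
\bar x_t=(H_t\bar x_{t-1}+h_t)_+\qquad(1\le t\le N),
$$

where $3H_t$ and $3h_t$ are integral and $H_t$ has $\ell_1$ operator norm at most 16.

Consider the program

$$
\text{minimize }\sum_t64^{N-t}\langle\mathbf 1,x_t\rangle\quad\text{subject to}\quad3x_t\ge3H_tx_{t-1}+3h_t,\quad x_t\ge0,
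$$

with $U=64^N$ and $\varepsilon=1/(32U)$. After padding it has the form (1) with $\tau=12$. It can be written in logarithmic space, and $\bar x$ is feasible.

Let $x$ be an $\varepsilon$-solution, and put

$$
\Delta_t=\|x_t-\bar x_t\|_1,\qquad e_t=x_t-(H_tx_{t-1}+h_t)_+ .
$$

Every component of $e_t$ is at least $-\varepsilon$, and $\|e_t\|_1\ge\Delta_t-16\Delta_{t-1}$. Hence

$$
\langle\mathbf 1,x_t-\bar x_t\rangle\ge\|e_t\|_1-12\varepsilon-16\Delta_{t-1}\ge\Delta_t-32\Delta_{t-1}-12\varepsilon .
$$

Summing with the weights $64^{N-t}$ gives $\varepsilon\ge\Delta_N-12\varepsilon U$. Thus $\Delta_N<1/2$, and the register $g$ of $x_N$ reveals the value of the circuit. ∎

## 5. APPLICATION

The preceding results apply to sparse programs which are not presented in stages. Consider

$$
\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad Ax\ge b,\quad\|x\|_\infty\le U,\tag{11}
$$

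where $A$ is $m\times n$ and all entries are integers bounded by $U\ge2$. Its *incidence graph* joins row $i$ to column $j$ when $a_{ij}\ne0$.

A *tree decomposition of width $w$* assigns to each node of a tree a bag of at most $w+1$ vertices of this graph. Each edge must lie in some bag, and the bags containing any one vertex must form a nonempty subtree. Dense rows and columns are allowed, so block angular programs and programs on scenario trees are included.

**THEOREM 5.1:** Suppose that (11) is supplied with a tree decomposition of width $w\ge1$ having $N$ nodes, and put $L=\lceil\log_2(mnNU/\varepsilon)\rceil$. Then (11) can be solved, in the sense of Section 2, in deterministic polynomial time with storage $(wL)^{O(1)}$. For each fixed $\delta>0$ it can also be solved in deterministic polynomial time with storage $O(N^\delta wL)$. The coordinates are printed together with their indices.

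Proof) We first pass to a path decomposition in the usual way [15]. Root the tree and list it in preorder, visiting last a child with the largest subtree. Enlarge the bag of each node by the bags of those ancestors whose last child has not yet been visited. There are at most $\log_2N$ such ancestors, since entering a child other than the last at least halves the subtree.

The positions at which the bag of a node is present form an interval. This interval meets or adjoins the interval of each child. Hence every vertex now occupies consecutive bags, each of size $O(w\log(2N))$.

Make bag $t$ into stage $t$ as follows.

- A column $j$ in the bag gives a variable $x_{jt}$ with $|x_{jt}|\le U$. If $j$ is also in the preceding bag, require $x_{jt}=x_{j,t-1}$. The cost $c_j$ is charged to the first copy.
- A row $i$ in the bag gives a partial sum $s_{it}=s_{i,t-1}+\sum a_{ij}x_{jt}$. The sum is over those $j$ for which $t$ is the first bag containing both $i$ and $j$. The term $s_{i,t-1}$ is omitted in the first bag of $i$, and $s_{it}\ge b_i$ is required in its last bag.

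Write each equation as two inequalities and bound all variables by $nU^2$. This gives a problem (1) with $\tau=O(w\log(2N))$ and the same optimal value.

In an $\varepsilon'$-solution of this problem, the copies of a variable differ by at most $N\varepsilon'$. The first copies therefore violate (11) by at most $(1+N+nUN)\varepsilon'$, and they have the same objective value. It suffices to take for $\varepsilon'$ the largest power of two not exceeding $\varepsilon/(3nUN)$.

Subtree sizes, preorder positions and the coefficients of the new problem can be recomputed on demand in polynomial time and $O(L)$ storage. Now apply Theorem 3.5 with $\delta=1$, or Theorem 4.3 with $\min(\delta,1)/2$ in place of $\delta$. ∎

A planar graph with $s$ vertices has a tree decomposition with $O(s)$ nodes and width $O(\sqrt s)$ [20]. When one is supplied for the incidence graph, (11) is thus solved in polynomial time with $O((m+n)^{1/2+\delta}L)$ bits. For network problems the optimal value can be had exactly.

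**COROLLARY 5.2:** If $A$ in Theorem 5.1 is totally unimodular, then feasibility and the exact optimal value can be determined within the same bounds, with $L=O(\log(mnNU))$.

Proof) Adding the bounds as rows preserves total unimodularity. Take for $\varepsilon$ the largest power of two below $1/(4n^2U)$.

If (11) is infeasible, a minimal infeasible subsystem has at most $n+1$ rows, and by total unimodularity their sum reads $0\ge b'$ with an integer $b'\ge1$. Every point then violates some row by at least $1/(n+1)>\varepsilon$, so infeasibility is reported.

If (11) is feasible, its optimal value is an integer. A basic optimal dual solution has at most $n$ nonzero entries, each at most $nU$. The value of an $\varepsilon$-solution therefore lies between $\mathrm{opt}-n^2U\varepsilon$ and $\mathrm{opt}+\varepsilon$. Accumulate this value as the coordinates are produced, and round it. ∎
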